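\documentclass[final,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\ri}{{\rm i}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{Sharp generic and worst-case bounds on the number of image charges for the 3-D Laplace equation in layered media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how many image charges are needed to replace the Sommerfeld-type integrals in the fast multipole method (FMM) for the 3-D Laplace equation in layered media. A reaction component of the Green's function is to be approximated within $e^{-p}$, uniformly beyond a fixed positive vertical distance from its polarization source. The images may have complex charges, complex depths and arbitrary real horizontal positions. For fixed layer thicknesses that have rank $\nu\ge2$ over the rationals and satisfy a Diophantine condition, and for almost all permittivities, the least number of images is asymptotic to $\pi^{-2}(1-1/\nu)\,p\log p$. For commensurate thicknesses it is $O(p)$. Over all media with contrast at most a given $\kappa_0>1$ and any number of layers, the worst case is $\pi^{-2}p^2+O(p\log p)$. This last count is attained by real images at depths that do not depend on the medium, and complex images adapted to the medium cannot improve its leading term.
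\end{abstract}
\end{frontmatter}

\section{Introduction}

Capacitance extraction for integrated circuits leads to integral equations whose kernel is the Green's function of a layered dielectric. This kernel is given by Sommerfeld-type integrals, whereas the classic fast multipole method (FMM) \cite{GR} needs the Coulomb kernel. A common remedy is to approximate the reaction field by finitely many real or complex image charges (cf. \cite{CYH,OKS,AAM}) and to apply the free space FMM to them \cite{JMM}. The number of sources is then multiplied by the number of images.

Wang, Zhang and Cai \cite{WZC} pointed out that image approximations may be hard or even impossible to find when there are many layers. They developed an FMM in which each reaction component uses one equivalent polarization source per charge, at the price of Sommerfeld-type integrals in the multipole to local (M2L) translations and in the near field. Its exponential convergence was proved in \cite{ZWC}; an earlier FMM for stratified media is in \cite{PC}. It is natural to ask at what cost these integrals can be removed. Exact representations continue to be developed (cf. \cite{CH,FKG,Rie}), but we know of no lower bound on the number of electrostatic images, and of no upper bound that is uniform in the number of layers. For accuracy $e^{-p}$, truncating the classical image series uses $O(p^\nu)$ images. Here $\nu$ is the rank of the layer thicknesses over $\mathbb Q$, which is generically the number of inner layers.

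In this paper, we find the optimal number of images, with its leading constant, in two regimes. The error is the uniform absolute error of one reaction component, at vertical distance at least $\delta>0$ from the polarization source.
\begin{itemize}
\item Fix thicknesses of rank $\nu\ge2$ that satisfy a Diophantine condition. For almost all permittivities, the least number of images is
\[
(1+o(1))\,\frac{1}{\pi^2}\Big(1-\frac1\nu\Big)\,p\log p .
\]
Twice this number of real images suffices for every medium of rank $\nu$, and $O(p)$ images suffice if $\nu=1$ (Theorem \ref{thm:fixed}). Thus the method of images converges exponentially for three layers, but cannot do so for a generic medium with four or more.
\item Over all media with contrast at most a fixed $\kappa_0>1$, the worst case is $\pi^{-2}p^2+O(p\log p)$ (Theorem \ref{thm:uniform}). The upper bound uses real images at universal depths. The lower bound comes from an almost homogeneous medium with $n$ interfaces that needs $n$ images at accuracy $e^{-\pi\sqrt n-O(\log n)}$.
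\end{itemize}
The lower bounds allow complex charges of any size, complex depths, and images off the vertical line through the source.

Our tools come from rational approximation. Its link with Hankel singular values is due to Adamyan, Arov and Krein \cite{AAK}, and the passage to uniform errors through the trace norm follows \cite{GCP}. Hankel matrices of harmonic moments are used in inverse source problems \cite{EH}. Sharp rates are known for Cauchy transforms of suitable positive measures \cite{Wid,Gon} and for functions with a polar singular set \cite{BSY}, and products of singular values were estimated by Parfenov and Prokhorov \cite{Par,Pro}. The root-exponential estimates in Section 4 go back to Newman and Ganelius \cite{New,Gan}.

These results do not give the count for a fixed medium, because its image charges change sign and their depths accumulate at infinity, a boundary point of the half space. The key observation is that all the charges have the same phase when the reflection coefficients are made positive imaginary. We prove the lower bound there and carry it back to physical media by subharmonicity, a device in the spirit of Herman \cite{Her}.

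The paper is arranged in the following way. Section 2 studies image sums in a half space. Section 3 treats a fixed layered medium, and Section 4 treats media with arbitrarily many layers. Section 5 concludes, and the estimates for the reaction densities are proved in Appendix A.

\section{Approximation by image sums in a half space}

In this section, we relate image sums to Hankel matrices and Blaschke products. Write $\bs r=(\bs\rho,z)$, $\rho=|\bs\rho|$ and $\|U\|=\sup_{z\ge0}|U(\bs r)|$. For $\bs a\in\mathbb R^2$ and $\Re\tau>0$, an \emph{image} is the function
\[
g_{\bs a,\tau}(\bs r)=\big(|\bs\rho-\bs a|^2+(z+\tau)^2\big)^{-1/2},\qquad g_\tau:=g_{\bs 0,\tau},
\]
with the principal square root. The error of the best approximation by $n$ images is
\[
E_n(u)=\inf\Big\{\Big\|u-\sum_{j=1}^nc_jg_{\bs a_j,\tau_j}\Big\|:\ c_j\in\mathbb C,\ \bs a_j\in\mathbb R^2,\ \Re\tau_j>0\Big\}.
\]
Positive constants $c$ and $C$ may change from line to line.

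\subsection{Moments of the Kelvin transform}

Let $\bs o=(0,0,-1)$. The inversion $\bs r=\bs o+2(\bs X-\bs o)/|\bs X-\bs o|^2$ maps the unit ball onto $\{z>0\}$, and $|\bs r-\bs o|=2/|\bs X-\bs o|$. For a bounded continuous function $U$ on $\{z\ge0\}$, define
\[
\mathcal KU(\bs X)=|\bs r-\bs o|\,U(\bs r),\qquad
\mu_m[U]=\frac{2m+1}{4\pi}\int_{\mathbb S^2}\mathcal KU(\bs X)\,(X_3+\ri X_1)^m\,dS .
\]
Since $\int_{\mathbb S^2}|\bs X-\bs o|^{-1}dS=4\pi$, we have
\begin{equation}\label{eq:mom}
|\mu_m[U]|\le2(2m+1)\|U\| .
\end{equation}
We also use the involution $\lambda(\tau)=(1-\tau)/(1+\tau)$ between the right half plane and the unit disk.

\begin{lemma}\label{lem:kelvin}
Every image has moments $\mu_m[g_{\bs a,\tau}]=w\lambda^m$ for some $w\in\mathbb C$ and $|\lambda|\le1$. For $\bs a=\bs0$ we have $\lambda=\lambda(\tau)$, $w=1+\lambda=2/(1+\tau)$, and
\begin{equation}\label{eq:leg}
\mathcal Kg_\tau(\bs X)=\sum_{m\ge0}\mu_m[g_\tau]\,|\bs X|^mP_m(X_3/|\bs X|),
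\end{equation}
where $P_m$ is the Legendre polynomial.
\end{lemma}

\begin{proof}
First let $\tau>0$. Put $Q=|\bs a|^2+(1+\tau)^2$ and $\bs Z=(2\bs a,\,1-\tau^2-|\bs a|^2)/Q$, so that $|\bs Z|^2=1-4\tau/Q<1$. Expanding $|\bs r-(\bs a,-\tau)|^2/|\bs r-\bs o|^2$ gives
\[
\mathcal Kg_{\bs a,\tau}(\bs X)=2Q^{-1/2}\big(1-2\bs X\cdot\bs Z+|\bs Z|^2|\bs X|^2\big)^{-1/2}.
\]
On the sphere this is $2Q^{-1/2}/|\bs X-\bs Z|$. As $(X_3+\ri X_1)^m$ is a spherical harmonic of degree $m$, the addition theorem gives $\mu_m=2Q^{-1/2}(Z_3+\ri Z_1)^m$. For $\bs a=\bs0$, \eqref{eq:leg} is the generating function of the $P_m$. Both identities extend analytically to $\Re\tau>0$, and \eqref{eq:mom} forces $|\lambda|\le1$.
\end{proof}

Let $f$ be a rational function that is bounded in $\Re\tau\ge0$. Write $F(\zeta)=f(\lambda(\zeta))=\sum F_m\zeta^m$ and define $\langle U,f\rangle=\sum_mF_m\mu_m[U]$. By Lemma \ref{lem:kelvin},
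\begin{equation}\label{eq:pair}
\langle g_{\bs a,\tau},f\rangle=wF(\lambda),\qquad \langle g_\tau,f\rangle=\frac{2f(\tau)}{1+\tau}.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $R\ge1$. If $|f|\le A$ and $|f'(\tau)|\le A\min(|1+\tau|^{-1},R|1+\tau|^{-2})$ in $\Re\tau\ge0$, then $|\langle U,f\rangle|\le CA\log^2(2R)\,\|U\|$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
With $\zeta=X_3+\ri X_1$, we have $\langle U,f\rangle=\frac1{4\pi}\int_{\mathbb S^2}\mathcal KU\,(F+2\zeta F')\,dS$. For $\tau=\lambda(\zeta)$, we have $|d\tau/d\zeta|=|1+\tau|^2/2$ and $|1+\tau|\le2/|X_1|$. Hence $|F'|\le A\min(1/|X_1|,R)$. Parametrize the sphere by $X_1$ and the angle $\varphi\in[-\pi,\pi]$ about the $X_1$-axis, measured from $\bs o$. Then $dS=dX_1d\varphi$ and $|\bs X-\bs o|\ge c(|X_1|+|\varphi|)$. Therefore
\[
|\langle U,f\rangle|\le CA\|U\|\int_0^1\min(1/x,R)\log(2/x)\,dx\le CA\log^2(2R)\|U\|.\qedhere
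\]
\end{proof}

\subsection{Best approximation and Hankel singular values}

Consider a series
\begin{equation}\label{eq:series}
u=\sum_\alpha q_\alpha g_{\tau_\alpha},\qquad \tau_\alpha\ge\delta>0,\qquad\sum_{\tau_\alpha>T}|q_\alpha|\le Ce^{-cT}\quad(T\ge0).
\end{equation}
Let $H=(\mu_{i+j}[u])_{i,j\ge0}$ act on $\ell^2$, with singular values $s_1\ge s_2\ge\cdots$. In terms of the real unit vectors $\bs v(\tau)=\sqrt{1-\lambda(\tau)^2}\,(\lambda(\tau)^i)_{i\ge0}$,
\begin{equation}\label{eq:H}
H=\sum_\alpha w_\alpha\,\bs v(\tau_\alpha)\bs v(\tau_\alpha)^{T},\qquad w_\alpha=\frac{1+\tau_\alpha}{2\tau_\alpha}\,q_\alpha .
\end{equation}
In particular, $H$ is of trace class.

\begin{proposition}\label{prop:hankel}
For the series \eqref{eq:series} and $n\ge1$,
\[
\frac{s_{n+1}-Ce^{-cn}}{8n^4}\le E_n(u)\le4ns_{n+1}+2\sum_{j>n}s_j .
\]
\end{proposition}

\begin{proof}
Let $u_n$ be a sum of $n$ images. By Lemma \ref{lem:kelvin}, the leading $n^2\times n^2$ block of its Hankel matrix has rank at most $n$. By \eqref{eq:mom}, it differs from the same block of $H$ by at most $8n^4\|u-u_n\|$ in norm. For real $\tau$, we have $(1+\lambda)/(1-|\lambda|)=\max(1,1/\tau)$. Splitting the rest of $H$ into antidiagonals bounds its norm by
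\[
\sum_{m\ge n^2}|\mu_m[u]|\le\max(1,1/\delta)\sum_\alpha|q_\alpha||\lambda(\tau_\alpha)|^{n^2}\le Ce^{-cn},
\]
because $|\lambda(\tau)|\le e^{-c/n}$ for $\delta\le\tau\le n$. This proves the lower bound.

The Adamyan--Arov--Krein theorem \cite{AAK} gives a bounded Hankel matrix $H'=(b_{i+j})$ of rank at most $n$ at distance $s_{n+1}$ from $H$. By Kronecker's theorem (cf. \cite{Pel}),
\[
\sum_m b_m\zeta^m=\frac{P(\zeta)}{\prod_{j=1}^n(1-\lambda_j\zeta)},\qquad \deg P<n,\quad|\lambda_j|<1 .
\]
Making the $\lambda_j$ distinct and nonzero changes $(b_m)$ by an arbitrarily small amount in $\ell^1$. By partial fractions, the perturbed sequence is the moment sequence of a sum $u_n$ of $n$ images with $\bs a_j=\bs0$. Since $|\bs r-\bs o|\ge1$ and $|P_m|\le1$, \eqref{eq:leg} gives $\|u-u_n\|\le\sum_m|\mu_m[u-u_n]|$. Hence $E_n(u)\le\sum_m|\mu_m[u]-b_m|$.

This sum runs over the main diagonal and one adjacent diagonal of $H-H'$, so it is at most twice the trace norm of $H-H'$. The first $2n$ singular values of $H-H'$ are at most $s_{n+1}$, and the $(n+j)$-th is at most $s_j$. The upper bound follows.
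\end{proof}

\subsection{Images at prescribed depths}

For distinct $x_1,\dots,x_n>0$, define
\begin{equation}\label{eq:B}
B(\tau)=\prod_{j=1}^n\frac{\tau-x_j}{\tau+x_j},\qquad\chi_j(\tau)=\frac{B(\tau)}{B'(x_j)(\tau-x_j)} .
\end{equation}
Comparing residues in $y$ gives the classical decomposition of the Cauchy kernel (cf. \cite{Mou})
\[
\frac1{y+\tau}-\sum_j\frac{\chi_j(\tau)}{y+x_j}=\frac{B(\tau)B(y)}{y+\tau}.
\]
The image $g_\tau$ is the mean of $1/(y+\tau)$ over $y=z+\ri\rho\cos\varphi$, $0\le\varphi\le\pi$, and $|B(y)|\le1$ there. Consequently,
\begin{equation}\label{eq:skel}
\Big\|g_\tau-\sum_j\chi_j(\tau)g_{x_j}\Big\|\le\frac{|B(\tau)|}{\Re\tau},\qquad\Re\tau>0 .
\end{equation}

Next, $\bs v(\tau)\cdot\bs v(\tau')=2\sqrt{\tau\tau'}/(\tau+\tau')$. Cauchy's determinant formula therefore gives
\begin{equation}\label{eq:gram}
\det\big(\bs v(x_i)\cdot\bs v(x_j)\big)=\prod_{i\ne j}\Big|\frac{x_i-x_j}{x_i+x_j}\Big|,\qquad
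\operatorname{dist}\big(\bs v(\tau),\operatorname{span}_j\bs v(x_j)\big)=|B(\tau)|
\end{equation}
for $\tau>0$. We estimate these products with the function $G(y)=\log\coth(|y|/2)$. It decreases in $|y|$, is $O(e^{-|y|})$ at infinity, and satisfies
\[
-\log\Big|\frac{\tau-x}{\tau+x}\Big|=G\Big(\log\frac\tau x\Big),\qquad\int_0^\infty G(y)\,dy=\frac{\pi^2}4 .
\]

\section{The number of images for a fixed layered medium}

In this section, the constants may depend on the medium and on $\delta$.

\subsection{Reaction components and their image series}

The medium has interfaces at $z=d_0>\dots>d_{L-1}$ and positive permittivities $\varepsilon_0,\dots,\varepsilon_L$, numbered from the top. Its thicknesses, reflection coefficients and contrast are
\[
D_\ell=d_{\ell-1}-d_\ell\quad(0<\ell<L),\qquad
\gamma_j=\frac{\varepsilon_j-\varepsilon_{j+1}}{\varepsilon_j+\varepsilon_{j+1}}\quad(0\le j<L),\qquad
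\kappa=\frac{\max\varepsilon_\ell}{\min\varepsilon_\ell}.
\]
As in \cite{WZC}, the reaction field in layer $\ell$ of a source in layer $\ell'$ is a sum of at most four components
\[
u^{\mathfrak{ab}}_{\ell\ell'}=\frac1{4\pi}\int_0^\infty J_0(k\rho)e^{-kh}\sigma^{\mathfrak{ab}}_{\ell\ell'}(k)\,dk,\qquad\mathfrak a,\mathfrak b=1,2 .
\]
Here $\rho$ and $h$ are the horizontal and vertical distances from the target to the equivalent polarization source. The densities are defined in Appendix A. The components that are absent for the top and bottom layers are not considered.

Fix one density $\sigma$ and a number $\delta>0$, write $h=z+\delta$, and drop the factor $1/4\pi$. We study
\begin{equation}\label{eq:u}
u_\sigma(\bs r)=\int_0^\infty J_0(k\rho)e^{-k(z+\delta)}\sigma(k)\,dk,\qquad
N(p)=\min\{n:E_n(u_\sigma)\le e^{-p}\}.
\end{equation}
For $\sigma=\sigma^{11}_{00}$, this is the entire reaction field above the stack of a single charge at height $\delta$, and the images may lie anywhere below the top interface. By the maximum principle, the error over $z\ge0$ equals the error over the plane $z=0$. So using a half space is also harmless for a component in an inner layer.

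\begin{lemma}\label{lem:series}
Let $L\ge2$. There are polynomials $q_\alpha(\gamma)$ with real coefficients, $\alpha\in\mathbb N_0^{L-1}$, such that $\sigma(k)=\sum_\alpha q_\alpha(\gamma)e^{-k\alpha\cdot D}$ for $\gamma\in(-1,1)^L$ and $\Re k\ge0$. Moreover:
\begin{enumerate}
\item[(a)] Each compact subset of $(-1,1)^L$ has a complex neighborhood on which $|q_\alpha|\le Ce^{-c|\alpha|}$.
\item[(b)] If every $\gamma_j$ is positive imaginary, then all nonzero $q_\alpha(\gamma)$ have the same argument. There is also an $\alpha^0$ with $|q_{\alpha^0+2\beta}(\gamma)|\ge e^{-C(1+|\beta|)}$ for all $\beta\in\mathbb N_0^{L-1}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. Thus $u_\sigma$ has the form \eqref{eq:series} with $\tau_\alpha=\delta+\alpha\cdot D$.

Let $\nu$ be the dimension of the $\mathbb Q$-span of the $D_\ell$. Writing the $D_\ell$ in a basis of the group that they generate, we see that there are at most $CT^\nu$ distinct depths $\tau_\alpha\le T$. We call the thicknesses \emph{Diophantine} if, for some $c,A>0$,
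\begin{equation}\label{eq:dioph}
|\beta\cdot D|\ge c|\beta|^{-A}\quad\text{for all }\beta\in\mathbb Z^{L-1}\text{ with }\beta\cdot D\ne0 .
\end{equation}
This holds for almost every $D$, with $\nu=L-1$. By Liouville's inequality it also holds for all algebraic $D$.

\begin{theorem}\label{thm:fixed}
Fix $L\ge2$, the thicknesses, a reaction component and $\delta>0$. Let $p\to\infty$.
\begin{enumerate}
\item[(i)] For all permittivities, $N(p)=O(p)$ if $\nu=1$, and
\[
N(p)\le(2+o(1))\frac{1-1/\nu}{\pi^2}\,p\log p\qquad\text{if }\nu\ge2 .
\]
Both bounds hold with real charges at real depths.
\item[(ii)] If $\nu\ge2$ and \eqref{eq:dioph} holds, then for Lebesgue almost every $(\varepsilon_0,\dots,\varepsilon_L)$,
\[
N(p)=(1+o(1))\frac{1-1/\nu}{\pi^2}\,p\log p .
\]
\end{enumerate}
\end{theorem}

For example, a four-layer medium with $D=(1,\sqrt2)$ needs $(1+o(1))\,p\log p/(2\pi^2)$ images for almost all permittivities.

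For $\nu=1$ it suffices to truncate the series at depth $Cp$. From now on let $\nu\ge2$, and put
\[
\Lambda=\frac{\pi^2}{1-1/\nu},\qquad\varrho_m=\frac{\log\log m}{\log m},\qquad\Phi_m(\gamma)=\sum_{i=1}^m\log s_i(H(\gamma)),
\]
where $H(\gamma)$ is given by \eqref{eq:H}, also for complex $\gamma$ as in Lemma \ref{lem:series}(a).

\subsection{Upper bounds}

\begin{lemma}\label{lem:blaschke}
For large $m$, there is a product $B$ of the form \eqref{eq:B}, with fewer than $m$ zeros, such that
\[
|B(\tau_\alpha)|^2\le\exp\Big(-(\Lambda-C\varrho_m)\frac m{\log m}\Big)\qquad\text{whenever }\tau_\alpha\le m .
\]
\end{lemma}

\begin{proof}
Let $T=(m/\log m)^{1/\nu}$. Put a zero at each of the $O(m/\log m)$ distinct depths $\tau_\alpha\le T$. Put the other $m-O(m/\log m)$ zeros in a geometric progression that covers $[T/\log m,\,m\log m]$ and avoids the first ones. Its ratio $e^\Delta$ can be taken with
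\begin{equation}\label{eq:Delta}
\Delta=\Big(1-\frac1\nu+O(\varrho_m)\Big)\frac{\log m}m .
\end{equation}
Let $T\le\tau\le m$. On each side of $\tau$, the $i$-th nearest point of the progression is at logarithmic distance at most $i\Delta$, as long as $i\Delta\le\log\log m$. Hence
\[
-\log|B(\tau)|\ge\frac2\Delta\int_\Delta^{\log\log m}G(y)\,dy=\frac{\pi^2}{2\Delta}\Big(1-O\Big(\frac1{\log m}\Big)\Big).\qedhere
\]
\end{proof}

Apply \eqref{eq:skel} with this $B$ to each term of \eqref{eq:series}. The terms with $\tau_\alpha>m$ contribute $O(e^{-cm})$. So fewer than $m$ real images give an error of at most $\exp(-(\Lambda/2-o(1))m/\log m)$, which proves Theorem \ref{thm:fixed}(i).

\begin{proposition}\label{prop:upper}
Uniformly on the neighborhoods in Lemma \ref{lem:series}(a), for large $m$,
\[
\Phi_m(\gamma)\le-\Big(\frac\Lambda2-C\varrho_m\Big)\frac{m^2}{\log m}.
\]
\end{proposition}

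\begin{proof}
Let $V$ have the columns $|w_\alpha|^{1/2}\bs v(\tau_\alpha)$. Then $H=V\Theta V^T$ with $\Theta$ diagonal and unitary. Project the columns onto the span of the $\bs v(x_j)$, where $x_j$ are the zeros in Lemma \ref{lem:blaschke}. By \eqref{eq:gram},
\[
s_m(V)^2\le\sum_\alpha|w_\alpha||B(\tau_\alpha)|^2\le C\exp\Big(-(\Lambda-C\varrho_m)\frac m{\log m}\Big).
\]
The product $s_1\cdots s_m$ is the norm of the $m$-th exterior power, so it is submultiplicative. Thus $\Phi_m\le2\sum_{i\le m}\log s_i(V)$, and summation gives the claim.
\end{proof}

\subsection{A lower bound for imaginary reflection coefficients}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:dioph}. Let $\gamma^*$ lie in a neighborhood from Lemma \ref{lem:series}(a) and have positive imaginary entries. Then, for large $m$,
\[
\Phi_m(\gamma^*)\ge-\Big(\frac\Lambda2+C\varrho_m\Big)\frac{m^2}{\log m}.
\]
\end{proposition}

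\begin{proof}
Choose $\nu$ rationally independent thicknesses, and call them $D_1,\dots,D_\nu$. Consider the distinct depths $\tau_{\alpha^0+2\beta}$ with $\beta$ supported on these indices. For large $t$, the interval $[t,t+2D_1)$ contains at least $ct^{\nu-1}$ of them. Indeed, we may choose $\beta_2,\dots,\beta_\nu$ freely subject to $2\sum_{\ell\ge2}\beta_\ell D_\ell\le t/2$, and then choose $\beta_1$.

Let $y_i=m^{1/\nu}e^{i\Delta}$ for $1\le i\le m$, with $\Delta$ determined by $y_m=m/\log^2m$. This $\Delta$ satisfies \eqref{eq:Delta}. Divide $[m^{1/\nu},\infty)$ into intervals of length $2D_1$. The interval starting at $t$ contains at most
\[
1+\frac C{t\Delta}\le1+\frac{Ct^{\nu-1}}{\log m}
\]
of the $y_i$. For large $m$, we can therefore choose distinct depths $x_i$ of the above form, with $x_i$ in the same interval as $y_i$. They satisfy $|\log(x_i/y_i)|\le\theta:=2D_1m^{-1/\nu}$.

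Fix $i$. By \eqref{eq:dioph}, $G(\log(x_i/x_j))\le C\log m$ for all $j\ne i$. We use this bound for the at most $4\theta/\Delta+2$ indices $j\ne i$ with $|i-j|\Delta\le2\theta+\Delta$. For the other indices we use the bound $G(|i-j|\Delta-2\theta)$. Since $G$ is decreasing,
\[
\sum_{j\ne i}G\Big(\log\frac{x_i}{x_j}\Big)\le Cm^{1-1/\nu}+\frac2\Delta\int_0^\infty G(y)\,dy\le\Big(\frac\Lambda2+C\varrho_m\Big)\frac m{\log m}.
\]

By Lemma \ref{lem:series}(b), a unimodular multiple of $H(\gamma^*)$ equals $\sum_\alpha|w_\alpha|\bs v(\tau_\alpha)\bs v(\tau_\alpha)^T$. Keeping only the $m$ chosen terms does not increase any eigenvalue. So $e^{\Phi_m(\gamma^*)}$ is at least the product of their weights times the determinant in \eqref{eq:gram}. Each weight is at least $\exp(-Cm/\log^2m)$, again by Lemma \ref{lem:series}(b). Summing the last display over $i$ completes the proof.
\end{proof}

\subsection{Return to real permittivities}

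\begin{lemma}\label{lem:sub}
Let $W\subset\mathbb C$ be a bounded convex domain that contains $[0,1]$, and let $\xi^*\in W$. Every subharmonic $\psi\le0$ on $W$ satisfies $\|\psi\|_{L^2(0,1)}\le C|\psi(\xi^*)|$, with $C=C(W,\xi^*)$.
\end{lemma}

\begin{proof}
We may assume $\psi(\xi^*)>-\infty$. By the Riesz decomposition (cf. \cite{Ran}), $-\psi$ is a nonnegative harmonic function plus an integral of Green's functions $\Gamma(\cdot,y)$ of $W$ against a positive measure. By Minkowski's inequality, it suffices to prove the bound for each of these functions.

Take a convex domain $W'\Subset W$ containing $[0,1]$ and $\xi^*$. Harnack's inequality on $W'$ covers the harmonic part and the case $y\notin W'$. For $y\in W'$, we have $\Gamma(\xi^*,y)\ge c$, while $\Gamma(\xi,y)\le\log(C/|\xi-y|)$ is uniformly bounded in $L^2(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(ii)]
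Let $\gamma\in(-1,1)^L$ have no zero entry. Define the curve
\[
\gamma_j(\xi)=\begin{cases}\gamma_j\xi,&\gamma_j>0,\\ \gamma_j\xi^3,&\gamma_j<0.\end{cases}
\]
Choose a thin convex neighborhood $W$ of $[0,1]$ such that Lemma \ref{lem:series}(a) holds on $\gamma(W)$. Choose a positive imaginary $\xi^*\in W$. Then every $\gamma_j(\xi^*)$ is positive imaginary.

The operator $H(\gamma(\xi))$ is holomorphic in $W$, and so are its exterior powers. Hence $\Phi_m(\gamma(\xi))$ is the logarithm of the norm of a holomorphic function, and is subharmonic. By Propositions \ref{prop:upper} and \ref{prop:lower}, the function
\[
\psi_m(\xi)=\frac{\log m}{m^2}\,\Phi_m(\gamma(\xi))+\frac\Lambda2-C\varrho_m
\]
satisfies $\psi_m\le0$ on $W$ and $\psi_m(\xi^*)\ge-C'\varrho_m$. Lemma \ref{lem:sub} gives $\int_0^1\psi_m^2\,d\xi=O(\varrho_m^2)$.

These bounds are summable along $m_k=\lceil\exp(k^{2/3})\rceil$, so $\psi_{m_k}(\xi)\to0$ for almost every $\xi\in(0,1)$. Moreover, $m_{k+1}/m_k\to1$ and $\Phi_m$ is eventually decreasing in $m$. For these $\xi$ we obtain $\Phi_m\sim-\Lambda m^2/(2\log m)$ along all integers. For $m'<m<m''$, monotonicity of the singular values gives
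\[
\frac{\Phi_{m''}-\Phi_m}{m''-m}\le\log s_m\le\frac{\Phi_m-\Phi_{m'}}{m-m'} .
\]
Take $m'=\lfloor m/t\rfloor$ and $m''=\lfloor tm\rfloor$, let $m\to\infty$, and then let $t\downarrow1$. This yields
\begin{equation}\label{eq:sm}
\log s_m\sim-\Lambda\,\frac m{\log m}.
\end{equation}

Let $\mathcal O$ be the intersection of $(-1,1)^L$ with an open orthant. The subset of $\mathcal O$ where \eqref{eq:sm} fails is Borel, since each $s_m$ is continuous in $\gamma$. By Fubini's theorem, for almost every $\xi\in(0,1)$, \eqref{eq:sm} holds at $\gamma(\xi)$ for almost every $\gamma\in\mathcal O$. The maps $\gamma\mapsto\gamma(\xi)$ are linear and invertible, and the images of $\mathcal O$ exhaust $\mathcal O$ as $\xi\uparrow1$. So \eqref{eq:sm} holds for almost every $\gamma$. It then holds for almost all permittivities, because $(\varepsilon_\ell)\mapsto(\varepsilon_0,\gamma)$ is a diffeomorphism.

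Finally, Proposition \ref{prop:hankel} turns \eqref{eq:sm} into $\log E_n(u_\sigma)\sim-\Lambda n/\log n$. Inverting this relation gives $N(p)\sim\Lambda^{-1}p\log p$.
\end{proof}

\begin{rem}
Some exceptional set is unavoidable, since $\varepsilon_j=\varepsilon_{j+1}$ erases an interface and can lower $\nu$. The proof does not decide whether a particular choice of permittivities is exceptional.
\end{rem}

\section{Media with arbitrarily many layers}

The estimates of Section 3 are not uniform in the medium. In this section, all constants $c$ and $C$ are absolute.

\begin{theorem}\label{thm:uniform}
For each $n\ge2$, there are numbers $1=x_1<\dots<x_n$, depending only on $n$, such that the following hold for all $\delta>0$.
\begin{enumerate}
\item[(i)] For every layered medium and every reaction density $\sigma$, there are real charges $c_j$ with
\[
\Big\|u_\sigma-\sum_{j=1}^nc_jg_{\delta x_j}\Big\|\le\frac{C\kappa^2n^7}\delta\,e^{-\pi\sqrt n},\qquad\sum_{j=1}^n|c_j|\le C\kappa^2n^4 .
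\]
For $\sigma=\sigma_{00}^{11}$, the factors $\kappa^2$ can be omitted.
\item[(ii)] There is a medium with $n$ interfaces and $\kappa\le1+n^{-4}$ for which $\sigma=\sigma^{11}_{00}$ satisfies
\[
E_{n-1}(u_\sigma)\ge\frac c{\delta n^8}\,e^{-\pi\sqrt n}.
\]
\end{enumerate}
Consequently, for fixed $\kappa_0>1$ and $\delta>0$, the supremum of $N(p)$ over all components of all media with $\kappa\le\kappa_0$ is $\pi^{-2}p^2+O(p\log p)$.
\end{theorem}

The last statement follows from (i) and (ii) by taking $\pi\sqrt n=p\pm O(\log p)$. By scaling, we may assume $\delta=1$.

\subsection{Choice of the depths}

Let $x_1<\dots<x_n$ be weighted Fekete points, that is, a maximizer of
\[
\prod_{i<j}\Big|\frac{x_i-x_j}{x_i+x_j}\Big|\;\prod_i\frac1{x_i}\qquad\text{over }[1,\infty)^n .
\]
A maximizer exists because this function tends to zero at infinity. Dividing all the points by $x_1$ shows that $x_1=1$. Let $B$ be as in \eqref{eq:B}, and let $B_j$ be $B$ without its $j$-th factor. Maximality in the $j$-th variable gives
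\[
M_j:=\max_{\tau\ge1}\frac{|B_j(\tau)|}\tau=\frac{|B_j(x_j)|}{x_j}=2|B'(x_j)|\le\frac1{x_j}.
\]
Put $M=\min_jM_j$.

Let $\mathcal V$ be the span of the functions $1/(\tau+x_j)$, with the Hardy norm $\|\phi\|_2^2=\frac1{2\pi}\int_{\mathbb R}|\phi(\ri t)|^2dt$. For $\phi\in\mathcal V$, the function $\tilde\phi(\tau)=B(\tau)\overline{\phi(-\bar\tau)}$ belongs to $\mathcal V$ and has the same norm. On the imaginary axis, $\phi\tilde\phi/B=|\phi|^2$. The residue theorem in the right half plane therefore gives
\begin{equation}\label{eq:dual}
\sum_{j=1}^n\frac{\phi(x_j)\tilde\phi(x_j)}{B'(x_j)}=-\|\phi\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:M}
We have $e^{-\pi\sqrt n}\le M\le Cn^4e^{-\pi\sqrt n}$. In particular, $x_n\le1/M\le e^{\pi\sqrt n}$.
\end{lemma}

\begin{proof}
The lower bound is Newman's argument \cite{New}. Since $\int_{\mathbb R}G=\pi^2/2$, the mean of $\log|B_j(e^y)|-y$ over $[0,\pi\sqrt n]$ is at least $-\pi\sqrt n$.

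For the upper bound we use a crude form of Ganelius's construction \cite{Gan}. We may assume $m:=n-1\ge2$. Put $Y=\pi\sqrt m-\log m$, and let $B^*$ be the product with zeros $e^{Y-\pi\sqrt j}$, $1\le j\le m$. Let $G_m=\min(G,\log m)$. Its total variation is $2\log m$ and its integral is $\pi^2/2-O(1/m)$. For $\tau=e^{Y-y}$ with $0\le y\le Y$,
\begin{align*}
-\log|B^*(\tau)|&\ge\sum_{j=1}^mG_m(y-\pi\sqrt j)\\
&\ge\frac2{\pi^2}\int_0^{\pi\sqrt m}G_m(y-t)\,t\,dt-2\log m\ \ge\ y-2\log m-C .
\end{align*}
In the last step, the integral over $\mathbb R$ equals $y\int G_m$, the part $t<0$ is negative, and the part $t>\pi\sqrt m$ is $O(m^{-1/2})$. For $y<0$ the resulting inequality is trivial. Hence $|B^*(\tau)|/\tau\le Cn^3e^{-\pi\sqrt n}$ for all $\tau\ge1$.

Choose $\phi\in\mathcal V$ of norm one that vanishes at the $n-1$ zeros of $B^*$. A function of Hardy norm one has modulus at most $(2x)^{-1/2}$ at $x>0$. Applying this to $\phi/B^*$ and to $\tilde\phi$ in \eqref{eq:dual}, we get
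\[
1\le\sum_j\frac{|B^*(x_j)|}{x_jM_j}\le\frac{Cn^4e^{-\pi\sqrt n}}M .\qedhere
\]
\end{proof}

\subsection{A universal image approximation}

For $\sigma$ analytic in $\Re k>0$ and real on the real axis, define
\[
\|\sigma\|_*=\sup_{\Re k>0}|\sigma(k)|\,(\Re k/|k|)^{3/2}.
\]

\begin{lemma}\label{lem:density}
Every reaction density satisfies $\|\sigma\|_*\le3\kappa^2$. Moreover, $\|\sigma^{11}_{00}\|_*\le1$.
\end{lemma}

The proof is in Appendix A. Theorem \ref{thm:uniform}(i) follows from Lemmas \ref{lem:M} and \ref{lem:density} and the next proposition.

\begin{proposition}\label{prop:universal}
There are real linear functionals $c_j(\sigma)$ such that
\[
|c_j(\sigma)|\le Cn^3\|\sigma\|_*,\qquad\Big\|u_\sigma-\sum_jc_j(\sigma)g_{x_j}\Big\|\le Cn^3M\|\sigma\|_* .
\]
\end{proposition}

\begin{proof}
Let $\hat\sigma(y)=\int_0^\infty e^{-ky}\sigma(k)\,dk$. Rotating the ray of integration to $\arg k=-\frac12\arg y$ continues $\hat\sigma$ analytically to $\mathbb C\setminus(-\infty,0]$, with
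\[
|\hat\sigma(y)|\le\frac{\|\sigma\|_*}{|y|\cos^{5/2}(\frac12\arg y)} .
\]
Note that $2|y|\cos(\frac12\arg y)\ge\operatorname{dist}(y,(-\infty,0])$.

Let $\theta=1/(10n)$, and let $\mathcal C$ be the boundary of $\{\Re\tau\ge1-\theta,\ |\Im\tau|\le\theta\Re\tau\}$, with this region on its right. On $\mathcal C$ we have $\operatorname{dist}(\tau,[1,\infty))\ge c\theta|\tau|$, and so $|\hat\sigma(1-\tau)|\le Cn^{5/2}\|\sigma\|_*/|\tau|$. The function $u_\sigma$ is the mean of $\hat\sigma(1+z+\ri\rho\cos\varphi)$ over $0\le\varphi\le\pi$. Cauchy's formula therefore gives the first identity below, and we take the second as a definition:
\[
u_\sigma=\frac1{2\pi\ri}\int_{\mathcal C}\hat\sigma(1-\tau)\,g_\tau\,d\tau,\qquad
c_j(\sigma):=\frac1{2\pi\ri}\int_{\mathcal C}\hat\sigma(1-\tau)\,\chi_j(\tau)\,d\tau .
\]
The $c_j(\sigma)$ are real by symmetry.

Let $\tau\in\mathcal C$ and $t=\max(1,\Re\tau)$, so that $|\tau-t|\le2\theta t$. In the disk $|y-t|<t/2$, the function $B_j(y)/y$ is bounded by $2$. On the radius $[t,3t/2)$ it is bounded by $M_j$. In the disk slit along this radius, the harmonic measure of the circle at $\tau$ is at most $\frac4\pi\arctan\sqrt{4\theta}\le C/\sqrt n$. The two-constants theorem (cf. \cite{Ran}) and Lemma \ref{lem:M} give
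\[
|B_j(\tau)/\tau|\le M_j(2/M_j)^{C/\sqrt n}\le CM_j .
\]
Also $|B|\le|B_j|\le1$ and $|\chi_j(\tau)|=2|B_j(\tau)|/(M_j|\tau+x_j|)$. With $\omega(\tau)=\min(1,1/(M|\tau|))$, it follows that
\[
|\chi_j(\tau)|\le C\omega(\tau),\qquad\frac{|B(\tau)|}{\Re\tau}\le CM\omega(\tau)\qquad(\tau\in\mathcal C).
\]
Finally, $\int_{\mathcal C}\omega(\tau)\,|d\tau|/|\tau|\le C(1+\log(1/M))\le C\sqrt n$. This bounds $c_j(\sigma)$, and together with \eqref{eq:skel} it bounds the error.
\end{proof}

\begin{rem}
Suppose that all charges are at distance at least $\delta/2$ from the interfaces. In Theorem \ref{thm:uniform}(i), the first image is at the equivalent polarization source of \cite{WZC}, and the others lie behind it, farther from the targets. For the approximate kernel, each M2L operator is thus a linear combination of $n$ free space M2L operators, and the near field is a sum of $n$ Coulomb terms. The medium enters only through the $n$ numbers $c_j(\sigma)$ for each component.
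\end{rem}

\subsection{A medium that needs one image per interface}

We first construct a sum of $n$ images that cannot be shortened, and then a medium whose reaction field is close to it.

\begin{proof}[Proof of Theorem \ref{thm:uniform}(ii)]
Let $b=b_0n^{-4}$, where $b_0$ is a small absolute constant. Define
\[
u^*=\sum_{j=1}^nq_j^*g_{x_j},\qquad q_j^*=\frac{bM}{2nB'(x_j)},\qquad\text{so that}\quad\sum_j|q_j^*|\le b .
\]

Let $u_{n-1}$ be any sum of $n-1$ images, and let $\lambda_1,\dots,\lambda_{n-1}$ be their ratios from Lemma \ref{lem:kelvin}. Choose $\phi\in\mathcal V$ of norm one that vanishes at the points $\lambda(\lambda_i)$, and put $f(\tau)=\frac12(1+\tau)\phi(\tau)\tilde\phi(\tau)$. By \eqref{eq:pair} and \eqref{eq:dual},
\[
\langle u_{n-1},f\rangle=0,\qquad\langle u^*,f\rangle=-\frac{bM}{2n}.
\]
To estimate $f$, we use the orthonormal basis of $\mathcal V$ given by
\[
\phi_j(\tau)=\frac{\sqrt{2x_j}}{\tau+x_j}\prod_{i<j}\frac{\tau-x_i}{\tau+x_i}.
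\]
Let $\Re\tau\ge0$ and $\Omega=\min(|1+\tau|^{-1},x_n|1+\tau|^{-2})$. Since $x_j/|\tau+x_j|^2\le\Omega$, we have $|\phi_j|\le\sqrt{2\Omega}$ and $|\phi_j'|\le2n\sqrt{2\Omega}/|1+\tau|$. By the Cauchy--Schwarz inequality, $\phi$ and $\tilde\phi$ obey the same bounds multiplied by $\sqrt n$. Hence $|f|\le n$ and $|f'|\le5n^2\Omega$. Lemma \ref{lem:pair}, with $A=5n^2$ and $R=x_n\le e^{\pi\sqrt n}$, now gives $bM/(2n)\le Cn^3\|u^*-u_{n-1}\|$. Thus
\begin{equation}\label{eq:hard}
E_{n-1}(u^*)\ge cbMn^{-4}.
\end{equation}

Now place interfaces at $d_{j-1}=-(x_j-1)/2$, $1\le j\le n$, with reflection coefficients $\gamma$ to be chosen. By \eqref{eq:born} in Appendix A,
\[
\sigma^{11}_{00}(k)=\sum_{j=1}^n\gamma_{j-1}e^{-k(x_j-1)}+\eta_\gamma(k),\qquad\|\eta_\gamma\|_*\le|\gamma|_1^3,
\]
where $|\gamma|_1=\sum|\gamma_j|$. The multiple reflections $\eta_\gamma$ may be much larger than the bound in \eqref{eq:hard}, so we cancel them by solving
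\begin{equation}\label{eq:fix}
\gamma_{j-1}=q_j^*-c_j(\eta_\gamma),\qquad1\le j\le n .
\end{equation}
On the real ball $|\gamma|_1\le2b$, the right side is continuous in $\gamma$. Its $\ell^1$ norm is at most $b+Cn^4(2b)^3\le2b$ if $b_0$ is small. By Brouwer's theorem, \eqref{eq:fix} has a solution in this ball.

For the resulting medium and $\sigma=\sigma^{11}_{00}$, Proposition \ref{prop:universal} gives
\[
\|u_\sigma-u^*\|=\Big\|u_{\eta_\gamma}-\sum_jc_j(\eta_\gamma)g_{x_j}\Big\|\le Cn^3M(2b)^3 .
\]
For small $b_0$, this is at most half of the right side of \eqref{eq:hard}. Therefore $E_{n-1}(u_\sigma)\ge cn^{-8}M\ge cn^{-8}e^{-\pi\sqrt n}$. Finally,
\[
\kappa\le\prod_j\frac{1+|\gamma_j|}{1-|\gamma_j|}\le e^{6b}\le1+n^{-4}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have determined what it costs to replace the Sommerfeld-type integrals of the layered media FMM by image charges, at a fixed positive distance from the polarization source. For media of bounded contrast, image approximations exist with a count independent of the number of layers, and the worst case $(1+o(1))\pi^{-2}p^2$ is already reached by real images at universal depths. For fixed Diophantine thicknesses of rank $\nu\ge2$ and almost all permittivities, the count is $(1+o(1))\pi^{-2}(1-1/\nu)\,p\log p$.

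The lower bounds concern image representations of a reaction component. They are not lower bounds on the running time of arbitrary algorithms. It remains open whether Theorem \ref{thm:fixed}(ii) holds whenever adjacent permittivities differ, and whether real images can reach its constant.

\appendix
\section{Estimates for the reaction densities}
\renewcommand{\theequation}{A.\arabic{equation}}

Fix $\ell'$ and $\mathfrak b$, and write $\sigma^{\mathfrak a}_\ell=\sigma^{\mathfrak{ab}}_{\ell\ell'}$, with $\sigma^2_0=\sigma^1_L=0$. In the Fourier domain, the corresponding reaction field in layer $\ell$ is
\begin{equation}\label{eq:Y}
Y(z)=\sigma^1_\ell e^{-k(z-d_\ell)}+\sigma^2_\ell e^{-k(d_{\ell-1}-z)}.
\end{equation}
Put $e_\ell=e^{-kD_\ell}$ for $0<\ell<L$, and $e_0=e_L=0$. The amplitudes that reach interface $j$ from above and from below are $I_j^\downarrow=e_j\sigma^2_j$ and $I_j^\uparrow=e_{j+1}\sigma^1_{j+1}$. The source adds $1$ to $I^\downarrow_{\ell'}$ if $\mathfrak b=1$ and $\ell'<L$. It adds $1$ to $I^\uparrow_{\ell'-1}$ if $\mathfrak b=2$ and $\ell'>0$. The transmission conditions read
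\begin{equation}\label{eq:trans}
I_j^\downarrow+\sigma_j^1=\sigma^2_{j+1}+I_j^\uparrow,\qquad
\varepsilon_j(I_j^\downarrow-\sigma^1_j)=\varepsilon_{j+1}(\sigma^2_{j+1}-I_j^\uparrow),
\end{equation}
or equivalently
\begin{equation}\label{eq:scat}
\sigma^1_j=\gamma_jI_j^\downarrow+(1-\gamma_j)I_j^\uparrow,\qquad
\sigma^2_{j+1}=(1+\gamma_j)I_j^\downarrow-\gamma_jI_j^\uparrow .
\end{equation}
Part (a) of Lemma \ref{lem:series} is a variant of the boundedness of the densities proved in \cite{ZWC}.

\begin{proof}[Proof of Lemma \ref{lem:series}]
(a) Regard $e_1,\dots,e_{L-1}$ as independent variables in the closed unit polydisk, and let $\gamma\in(-1,1)^L$. Consider a solution without source. Multiply the first equation in \eqref{eq:trans} by the conjugate of the second, take real parts and sum over $j$. This gives
\[
\sum_{\ell=0}^L\varepsilon_\ell(1-|e_\ell|^2)\big(|\sigma^1_\ell|^2+|\sigma^2_\ell|^2\big)=0 .
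\]
So both amplitudes vanish in every layer with $e_\ell=0$, including layer $0$. If both vanish in layer $j$, then \eqref{eq:trans} gives $\sigma^2_{j+1}=e_{j+1}\sigma^1_{j+1}=0$. Hence both vanish in layer $j+1$, and the system is nonsingular.

The determinant of \eqref{eq:scat} is a polynomial in $(\gamma,e)$. By compactness, the solution is analytic and bounded for $\gamma$ in a complex neighborhood of a given compact set and $e$ in a polydisk of radius greater than one. Let $q_\alpha(\gamma)$ be its Taylor coefficients in $e$. Cauchy's estimates give (a).

(b) Iterating \eqref{eq:scat} expresses $q_\alpha$ as a finite sum over the ray paths that traverse each inner layer $\ell$ exactly $\alpha_\ell$ times. All paths have the same initial interface and direction, and the same final interface and direction. The weight of a path is a product with one factor for each event at an interface $j$. The factor is $\gamma_j$ for a reflection from above, $-\gamma_j$ for a reflection from below, $1+\gamma_j$ for a downward crossing and $1-\gamma_j$ for an upward crossing. In particular, $q_\alpha$ is a polynomial with real coefficients.

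Now let $\gamma_j=\ri t_j$ with $t_j>0$. The two kinds of reflection alternate along a path, and each consecutive pair contributes $t_it_j>0$. The two kinds of crossing of interface $j$ also alternate, and each pair contributes $1+t_j^2>0$. The kind of the unpaired reflection, if there is one, and the unpaired crossings are determined by the ends of the path. So all weights have the same argument.

Since $L\ge2$, there is a path with the given ends that traverses every inner layer. Let $\alpha^0$ be its index. Inserting $\beta_\ell$ extra round trips in each layer $\ell$ multiplies its weight by $\prod_\ell(t_{\ell-1}t_\ell)^{\beta_\ell}$. As there is no cancellation, this gives the lower bound for $|q_{\alpha^0+2\beta}|$.
\end{proof}

For a source in the top layer, \eqref{eq:scat} gives $\sigma^{11}_{00}=R_0$, where
\[
R_j=\frac{\gamma_j+e_{j+1}^2R_{j+1}}{1+\gamma_je_{j+1}^2R_{j+1}},\qquad R_L=0 .
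\]
For $\Re k\ge0$, these are automorphisms of the unit disk applied to $e_{j+1}^2R_{j+1}$. Thus $|R_j|<1$ and $|R_j|\le|\gamma_j|+|R_{j+1}|$, so that $|R_j|\le|\gamma|_1$. Iterating the identity $R_j=\gamma_j+e_{j+1}^2R_{j+1}-\gamma_je_{j+1}^2R_{j+1}R_j$ yields
\begin{equation}\label{eq:born}
\Big|\sigma^{11}_{00}(k)-\sum_{j=0}^{L-1}\gamma_je^{-2k(d_0-d_j)}\Big|\le|\gamma|_1^3 .
\end{equation}
The recursion also shows that $\sigma^{11}_{00}$ is continuous in $\gamma$, uniformly in $\Re k\ge0$.

\begin{proof}[Proof of Lemma \ref{lem:density}]
The bound for $\sigma^{11}_{00}$ was just shown. In general, we may assume $\mathfrak b=1$ by symmetry, and normalize the permittivity so that $1\le\varepsilon(z)\le\kappa$. Let $d=d_{\ell'}$ and $\vartheta=\Re k/|k|>0$. Define
\[
\|\phi\|_k^2=\int_{\mathbb R\setminus\{d\}}\big(|\phi'|^2+|k|^2|\phi|^2\big)\,dz .
\]
Let $Y_0=e^{k(z-d)}$ for $z<d$ and $Y_0=0$ for $z>d$, so that $\|Y_0\|_k^2=|k|/\vartheta$. By \eqref{eq:trans}, $Y_1=Y-Y_0$ belongs to $H^1(\mathbb R)$, and
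\[
\int_{\mathbb R\setminus\{d\}}\varepsilon\,(Y'\phi'+k^2Y\phi)\,dz=\varepsilon_{\ell'}k\,\phi(d)\qquad\text{for all }\phi\in H^1(\mathbb R).
\]
Take $\phi=\overline{Y_1}$, multiply by $\bar k/|k|$ and take real parts. Using $|Y_1(d)|^2\le\|Y_1\|_k^2/|k|$, we obtain
\[
\vartheta\|Y_1\|_k^2\le\kappa\big(|k|^{1/2}+\|Y_0\|_k\big)\|Y_1\|_k .
\]
Hence $\|Y\|_k\le3\kappa|k|^{1/2}\vartheta^{-3/2}$.

On each side of $d$, the functions $Y$ and $\varepsilon Y'$ are continuous and decay at infinity, and $(\varepsilon Y')'=k^2\varepsilon Y$. Integrating from infinity gives $|Y|^2\le\|Y\|_k^2/|k|$ and $|\varepsilon Y'|^2\le\kappa^2|k|\,\|Y\|_k^2$. So $|Y|$ and $|Y'/k|$ are at most $3\kappa^2\vartheta^{-3/2}$. By \eqref{eq:Y}, each density is a one-sided limit of $(Y\mp Y'/k)/2$ at an interface, which proves the lemma.
\end{proof}

\end{document}
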